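\documentclass[preprint,10pt,sort]{elsarticle}
\usepackage[left=3cm,right=3cm,top=3cm,bottom=3.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\RR}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\TT}{\mathbb T}
\newcommand{\Ltwo}{{\mathbb L_2}}
\newcommand{\wass}{{\sf W}}
\newcommand{\TV}{{\sf TV}}
\newcommand{\bfI}{\mathbf I}
\newcommand{\sT}{{\sf T}}
\newcommand{\rmd}{{\rm d}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\begin{frontmatter}
\title{The Exact Time Complexity of Parallel Sampling\\ from Strongly Log-Concave Densities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine how many rounds of parallel gradient evaluations are needed to sample from a smooth and strongly log-concave density on $\RR^p$ with condition number $\kappa$. We give a sampler that, in $T$ rounds, multiplies the initial Wasserstein error by an explicit factor $\rho_T(\kappa)\leqslant 2(1-\kappa^{-1/2})^T$, up to a term that vanishes as the number of processors grows. We prove that in high dimension this factor is exactly minimax, for every $T$ and $\kappa$. We also find the trade-off between time and processors, with its sharp constant. For fixed $\kappa$, with $p^{C}\exp(p^\beta)$ processors, $0\leqslant\beta<1$, sampling in total variation takes $(1-\beta+o(1))\log p/(-2\log(1-\kappa^{-1/2}))$ rounds.
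\end{abstract}
\end{frontmatter}

\section{Introduction}

When many processors are available, the running time of an iterative method is governed by the number of steps that have to be performed one after another. In smooth and strongly convex optimization, the power of a given number of gradient steps is known exactly. Drori and Taylor~\cite{DT22,TD23} computed the smallest worst-case distance to the minimizer that can be reached in high dimension, and found a method that attains it.

Much less is known for sampling. Parallel samplers usually simulate a Langevin diffusion by Picard iterations~\cite{SL19,ACV24,ZS25}. For a target on $\RR^p$ whose potential is $m$-strongly convex with condition number $\kappa$, Yu and Dalalyan~\cite[Theorem~2 and Corollary~2]{YD24} proved that the parallelized randomized midpoint method for the kinetic diffusion (pRKLMC) reaches the Wasserstein error $\varepsilon\sqrt{p/m}$ in $O(\kappa\log(1/\varepsilon)\log(\kappa/\varepsilon))$ rounds. Zhou and Sugiyama~\cite{ZS25} reduced the dependence on the precision to a single logarithm, and asked whether parallelism can also improve the dependence on $\kappa$. Dogariu~\cite{Dog26} recently showed that $\Omega_\kappa(\log p)$ rounds of polynomially many queries are necessary in total variation, and obtained a sharp trade-off between rounds and processors for Gaussian targets. For general targets, we know of no result identifying the best error achievable in a given time.

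This paper provides such a result, under the assumption used in~\cite{YD24}. There are three contributions.
\begin{itemize}
\item \textbf{A sampler with the contraction factor of optimal optimization.} We replace the diffusion by an elliptic equation, whose solution minimizes a random convex function. Theorem~\ref{thm:upper} bounds the resulting error at every iteration. In particular, $\lceil\sqrt\kappa\log(4/\varepsilon)\rceil$ rounds suffice for the criterion of~\cite{YD24}, with a number of processors that does not depend on $p$.
\item \textbf{An exactly matching lower bound.} Theorem~\ref{thm:lower} shows that in high dimension no parallel algorithm has a better contraction factor, for any number of rounds. The exponential rate remains optimal when the minimizer of the potential is known.
\item \textbf{The sharp trade-off between time and processors.} Theorem~\ref{thm:wide} shows how additional processors shorten the computation. Together, the three theorems give the time needed with $R$ processors, to first order, for $R$ ranging from polynomial to nearly exponential in $p$ (Corollary~\ref{cor:law}).
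\end{itemize}
Our gain is in time. The sampler uses more processors than pRKLMC, as discussed in Section~\ref{sec:work}.

\textbf{Notation.} We write $|\cdot|$ for the Euclidean norm, $\|X\|_\Ltwo=(\E|X|^2)^{1/2}$, $\wass_2$ for the Wasserstein-2 distance, $\TV$ for the total variation distance and $\delta_\theta$ for the Dirac mass at $\theta$. For an array $z=(z_r)$ of vectors, $\|z\|^2=\sum_r|z_r|^2$ and $\|z\|_\infty=\max_r|z_r|$. The target is denoted by $\mu$, and $\pi$ is the usual constant. A \emph{$(T,R)$-algorithm} is a randomized algorithm that works in $T$ rounds and, in each round, evaluates the gradient at $R$ points chosen from the earlier answers. As in~\cite{YD24}, time is the number of rounds.

\section{Parallelized sampling: the elliptic equation}\label{sec:upper}

The target has density $\mu(\theta)\propto e^{-f(\theta)}$, and the following condition is in force throughout.

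\begin{assumption}\label{asm}
The potential $f:\RR^p\to\RR$ is twice differentiable and $m\bfI_p\preccurlyeq\nabla^2f\preccurlyeq M\bfI_p$, for known constants $0<m<M$. We set $\kappa=M/m$ and $q=1/\kappa$, and denote the minimizer of $f$ by $\theta^*$.
\end{assumption}

Parisi and Sourlas~\cite{PS79} discovered that a Gibbs measure can be represented by an equation with two auxiliary space variables in place of a time variable. If $W$ is an $\RR^p$-valued white noise on $\RR^2$, the stationary solution of
\begin{equation}\label{eq:PS}
-\Delta\phi(x)+\nabla f(\phi(x))=\sqrt{4\pi}\,W(x),\qquad x\in\RR^2,
\end{equation}
satisfies $\phi(0)\sim\mu$. Rigorous versions, based on supersymmetry, are due to~\cite{KLP84,ADG20}; a short direct proof is given in Lemma~\ref{lem:PS}. The Laplacian, unlike a time derivative, is symmetric. Equation~\eqref{eq:PS} is therefore the optimality condition of a convex problem, and can be solved by an accelerated method.

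To discretize it with $R$ processors, put
\begin{equation}\label{eq:grid}
n=\big\lfloor(\sqrt R-1)/2\big\rfloor,\qquad h=\frac{\log R}{n\sqrt m},\qquad \TT=\{-n,\dots,n\}^2 .
\end{equation}
We view $\TT$ as a periodic grid, with Laplacian $(\Delta_hz)_r=h^{-2}\sum_{r'\sim r}(z_{r'}-z_r)$, the sum being over the four neighbors of $r$. Let $(w_r)_{r\in\TT}$ be independent $\mathcal N(0,4\pi h^{-2}\bfI_p)$ vectors. The \emph{lattice field} of $f$ is
\begin{equation}\label{eq:field}
\phi=\arg\min_{z\in(\RR^p)^\TT}\Big\{\sum_{r\in\TT}f(z_r)+Q_w(z)\Big\},\qquad Q_w(z)=\tfrac12\ip{z}{-\Delta_hz}-\ip wz .
\end{equation}
The quadratic $Q_w$ is known, so it can be treated implicitly without any call to the oracle.

We solve~\eqref{eq:field} by the information-theoretic exact method of Taylor and Drori~\cite{TD23}, in its proximal form~\cite{UBDT26}. Its coefficients come from the recursion
\begin{equation}\label{eq:rec}
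a_0=0,\quad e_0=1,\qquad a_{k+1}=\frac{e_k+\sqrt{1+a_k^2}}{1-q},\qquad e_{k+1}=e_k+qa_{k+1}.
\end{equation}
We set
\[
\rho_T(\kappa)=1/e_T,\qquad \lambda_\kappa=-\log(1-\kappa^{-1/2}).
\]
For instance, $\rho_1(\kappa)=(\kappa-1)/(\kappa+1)$. Lemma~\ref{lem:rec} shows that
\begin{equation}\label{eq:rho}
e^{-\lambda_\kappa T}\leqslant\rho_T(\kappa)\leqslant2e^{-\lambda_\kappa T}.
\end{equation}
This leads to Algorithm~\ref{alg}, which we call parallelized elliptic Monte Carlo (pEMC). Its linear system is solved by the fast Fourier transform in $O(pR\log R)$ operations.

\begin{algorithm}[ht]
\caption{Parallelized elliptic Monte Carlo}\label{alg}
\textbf{Input}: number of processors $R$, number of rounds $T$, initial point $\theta_0$.\\
\textbf{Output}: the entry $z_{T,0}$ of the array $z_T$ at the node $r=0$.
\begin{algorithmic}[1]
\State Define $\TT$ and $h$ by~\eqref{eq:grid}, draw $w$, and set $x_{0,r}=z_{0,r}=\theta_0$ for all $r\in\TT$.
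\For{$k=0$ to $T-1$}
\State $\gamma_k=a_k^2/((1-q)a_{k+1}^2)$ and $\tau_k=a_{k+1}/e_{k+1}$.
\State $y_k=(1-\gamma_k)z_k+\gamma_kx_k$.
\State $g_{k,r}=\nabla f(y_{k,r})$ for all $r\in\TT$. \Comment{in parallel}
\State Solve $z_{k+1}=(1-q\tau_k)z_k+q\tau_ky_k-\frac{\tau_k}M\,(g_k-\Delta_hz_{k+1}-w)$ for $z_{k+1}$.
\State $x_{k+1}=y_k-\frac1M\,(g_k-\Delta_hz_{k+1}-w)$.
\EndFor
\end{algorithmic}
\end{algorithm}

Its guarantee is as follows. All three theorems are proved in the appendices.

\begin{theorem}\label{thm:upper}
Let Assumption~\ref{asm} hold and let $R\geqslant2$ satisfy $R\geqslant16\kappa\log^2R$. For every $T\geqslant0$ and $\theta_0\in\RR^p$, the distribution $\nu_T$ of the output of pEMC satisfies
\[
\wass_2(\nu_T,\mu)\leqslant\rho_T(\kappa)\,\wass_2(\delta_{\theta_0},\mu)+C\Big(\frac{\kappa\log^3R}{R}\Big)^{1/2}\sqrt{\frac pm},
\]
where $C$ is a universal constant.
\end{theorem}

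With the tuning of~\cite[Corollary~2]{YD24}, the initial error in~\cite[Theorem~2]{YD24} decays like $\exp(-cT/(\kappa Q))$, where $Q\asymp\log(\kappa/\varepsilon)$ is the number of inner iterations. Here it decays at least like $2\exp(-T/\sqrt\kappa)$, and there are no inner iterations.

\section{Optimality of the bound and the use of additional processors}

The lower bound of~\cite{DT22} is stated for sequential optimization. To carry it over to our setting, the hard function must resist many simultaneous queries, at arbitrary distances from the origin. If $\theta^*$ is given to the algorithm, the difficulty must in addition be moved from the minimizer to the region where the mass of $\mu$ lies. The next theorem shows that both can be done with an arbitrarily small loss in the condition number.

\begin{theorem}\label{thm:lower}
Let $1<\kappa'<\kappa$ and $\eta\in(0,1)$. There are $C,c>0$, depending only on $(\kappa,\kappa',\eta)$, such that the following holds for every $(T,R)$-algorithm, provided that $p\geqslant2$ and
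\begin{equation}\label{eq:cond}
\rho_T(\kappa')\geqslant C\sqrt{\log(Rp)/p}.
\end{equation}
Here $\nu$ denotes the distribution of the output.
\begin{enumerate}
\item[(i)] For every $A\geqslant C\sqrt{p/m}$, there is an $f$ satisfying Assumption~\ref{asm} such that $\wass_2(\delta_0,\mu)\leqslant A$ and $\wass_2(\nu,\mu)\geqslant(1-\eta)\rho_T(\kappa')A$.
\item[(ii)] There is an $f$ satisfying Assumption~\ref{asm}, with $\theta^*=0$, such that $\wass_2(\nu,\mu)\geqslant c\,\rho_T(\kappa')\sqrt{p/m}$ and $\TV(\nu,\mu)\geqslant1-\eta$.
\end{enumerate}
This remains true if the oracle also returns the values of $f$.
\end{theorem}

Condition~\eqref{eq:cond} reflects a real change of regime. Once the error per coordinate has dropped to about $\sqrt{\log R/p}$, the remaining error can be removed in a few rounds.

\begin{theorem}\label{thm:wide}
Let $\kappa>1$ and $\alpha>0$. There is $C=C(\kappa,\alpha)$ such that, for all $p\geqslant C$ and $s\in[1,p]$, some $(T,R)$-algorithm with
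\[
T\leqslant\frac{\log(p/s)}{2\lambda_\kappa}+C\sqrt{\log p},\qquad R\leqslant p^Ce^s,
\]
achieves $\sqrt m\,\wass_2(\nu,\mu)\leqslant p^{-\alpha}$ and $\TV(\nu,\mu)\leqslant p^{-\alpha}$ for every $f$ satisfying Assumption~\ref{asm}, given $\theta^*$.
\end{theorem}

The proof of Theorem~\ref{thm:lower} uses the random hidden directions of Nemirovski~\cite{Nem94}, and a radial wall related to the one in~\cite{BJLLS19}. The proof of Theorem~\ref{thm:wide} uses the conditional distributions of the proximal sampler~\cite{LST21}. It also borrows from parallel optimization the idea of reweighting one batch of samples to evaluate a smoothed gradient throughout a ball~\cite{BJLLS19,CJJ23}.

\section{Discussion}

\subsection{Consequences for a number of parallel units independent of the dimension}

Since $\wass_2(\delta_{\theta^*},\mu)\leqslant\sqrt{p/m}$ and $\lambda_\kappa\geqslant\kappa^{-1/2}$, Theorem~\ref{thm:upper} gives the counterpart of~\cite[Corollary~2]{YD24}.

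\begin{corollary}[Mixing time of pEMC]\label{cor:mix}
Let $\varepsilon\in(0,1)$, $\theta_0=\theta^*$ and $R=\lceil C\kappa\varepsilon^{-2}\log^3(2\kappa/\varepsilon)\rceil$, for a large universal constant $C$. Then $\wass_2(\nu_T,\mu)\leqslant\varepsilon\sqrt{p/m}$ for
\[
T=\big\lceil\log(4/\varepsilon)/\lambda_\kappa\big\rceil\leqslant\big\lceil\sqrt\kappa\,\log(4/\varepsilon)\big\rceil .
\]
\end{corollary}

The function $\kappa\mapsto\rho_T(\kappa)$ is continuous. Combining Theorem~\ref{thm:upper} with Theorem~\ref{thm:lower}(i) therefore identifies the minimax error.

\begin{corollary}[Exact minimax error]\label{cor:minimax}
Fix $T$ and $\kappa$. Let $p$, $R$ and $A\sqrt{m/p}$ tend to infinity, with $\log R=o(p)$. Then
\[
\inf_{(T,R)\text{-algorithms}}\ \sup_{f:\ \wass_2(\delta_0,\mu)\leqslant A}\ \frac{\wass_2(\nu,\mu)}A\ \longrightarrow\ \rho_T(\kappa),
\]
where the supremum is over potentials satisfying Assumption~\ref{asm}.
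\end{corollary}

The limit is the minimax value of the optimization problem~\cite{DT22,TD23}. In this regime, a round of parallel sampling is thus worth exactly one step of optimal optimization, however slowly $R$ grows.

\subsection{Consequences for a number of parallel units growing with the dimension}

Suppose that $\theta^*$ is given. Let $T_{\wass}(R,\varepsilon)$ be the least $T$ for which some $(T,R)$-algorithm achieves $\wass_2(\nu,\mu)\leqslant\varepsilon\sqrt{p/m}$ for all $f$ satisfying Assumption~\ref{asm}. Define $T_{\TV}(R,\varepsilon)$ in the same way for the criterion $\TV(\nu,\mu)\leqslant\varepsilon$.

\begin{corollary}[Time versus processors]\label{cor:law}
Fix $\kappa>1$, $\alpha>0$ and $\beta\in[0,1)$. Let $R=\lceil p^C\exp(p^\beta)\rceil$, where $C$ is any sufficiently large constant. Then, for any $\varepsilon_p\in[p^{-\alpha},1/2]$,
\[
\lim_{p\to\infty}\frac{T_{\wass}(R,p^{-\alpha})}{\log p}=\frac{\min\{\alpha,(1-\beta)/2\}}{\lambda_\kappa},
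\qquad
\lim_{p\to\infty}\frac{T_{\TV}(R,\varepsilon_p)}{\log p}=\frac{1-\beta}{2\lambda_\kappa}.
\]
\end{corollary}

The upper bounds follow from Corollary~\ref{cor:mix} and from Theorem~\ref{thm:wide} with $s=p^\beta$. The lower bounds follow from Theorem~\ref{thm:lower}(ii) and~\eqref{eq:rho}, on letting $\kappa'$ increase to $\kappa$.

For $\beta=0$, this determines the constant in the $\Theta_\kappa(\log p)$ result of~\cite{ZS25,Dog26}. It equals $c_\kappa=1/(2\lambda_\kappa)$, which is close to $\sqrt\kappa/2$ for large $\kappa$. The constant marks a sharp transition. With $c\log p$ rounds and $c>c_\kappa$, polynomially many processors suffice. For $0<c<c_\kappa$, the least sufficient number of processors is
\[
\exp\big(p^{\,1-c/c_\kappa+o(1)}\big).
\]
Gaussian targets behave differently. They never need more than $p$ processors, and Chebyshev approximation samples them at the strictly faster rate $(\sqrt\kappa-1)/(\sqrt\kappa+1)$ per round; see~\cite{CDLLN23,Dog26}. The rate $1-\kappa^{-1/2}$ for general targets is that of the triple momentum method~\cite{VFL18}.

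Square-root dependence on $\kappa$ has appeared before. It holds in continuous time for the entropy decay of the kinetic Langevin diffusion~\cite{Lu26}, and it is present in the sequential bound $\widetilde O(\kappa^{7/6}p^{1/6}+\kappa^{1/2}p^{1/4})$ of~\cite{CCLZ26}. One may expect Picard iterations, combined with~\cite{Lu26}, to give $\sqrt\kappa$ rounds up to logarithmic factors. Such an argument would not give the exact values in Corollaries~\ref{cor:minimax} and~\ref{cor:law}.

\subsection{Time versus total number of evaluations}\label{sec:work}

Corollary~\ref{cor:mix} uses $\widetilde O(\kappa/\varepsilon^2)$ processors, whereas pRKLMC uses $O(\varepsilon^{-1}+\kappa^{1/3}\varepsilon^{-2/3})$ and makes fewer evaluations in total. We make no optimality claim for small $R$, and Corollary~\ref{cor:law} is asymptotic at fixed $\kappa$. Some lower restriction on $R$ is unavoidable: for $\kappa=2$, sampling in total variation requires $\exp(\Omega(\log^{1/3}p))$ evaluations~\cite{ZS26}. On the other hand, $p^{o(1)}$ first-order queries suffice in that case~\cite{OAI26}. We do not know whether the optimal time can be attained with $p^{o(1)}$ processors.

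\appendix

\section{Proof of the upper bound on the error of pEMC}

In this section $C$ denotes universal constants. We use the standard bounds $\E|Y-\theta^*|^2\leqslant p/m$ and $\E|\nabla f(Y)|^2\leqslant Mp$ for $Y\sim\mu$, which follow by integration by parts.

\textbf{Proof overview.} The error has a discretization part, which compares the lattice field with $\mu$, and an optimization part, which compares $z_T$ with the lattice field. They are controlled by the next two propositions, proved further below. The second one belongs to optimization~\cite{TD23,UBDT26}, and we prove it for completeness.

\begin{proposition}\label{prop:lattice}
Under the conditions of Theorem~\ref{thm:upper}, the entry $\phi_0$ of the lattice field can be coupled with $Y\sim\mu$ so that $\|\phi_0-Y\|_\Ltwo\leqslant C(\kappa\log^3R/R)^{1/2}\sqrt{p/m}$.
\end{proposition}

\begin{proposition}\label{prop:opt}
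For every realization of $w$, we have $\|z_T-\phi\|\leqslant\rho_T(\kappa)\|z_0-\phi\|$. The same holds if $Q_w$ is replaced, in~\eqref{eq:field} and in the algorithm, by any convex quadratic function.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
The joint distribution of $(z_T,\phi)$ is invariant under the translations of $\TT$. Squaring the bound of Proposition~\ref{prop:opt} and taking expectations therefore gives $\|z_{T,0}-\phi_0\|_\Ltwo\leqslant\rho_T\|\theta_0-\phi_0\|_\Ltwo$. Since $\rho_T\leqslant1$,
\[
\|z_{T,0}-Y\|_\Ltwo\leqslant\rho_T\|\theta_0-Y\|_\Ltwo+2\|\phi_0-Y\|_\Ltwo ,
\]
and Proposition~\ref{prop:lattice} concludes the proof.
\end{proof}

\begin{remark}\label{rem:quad}
Suppose that the target is proportional to $e^{-f-Q}$, where $Q$ is a known convex quadratic. Adding $\sum_rQ(z_r)$ to $Q_w$, the same proof gives Theorem~\ref{thm:upper} with the same factor $\rho_T(\kappa)$. In the second term and in the condition on $R$, $\kappa$ is replaced by $(M+\|\nabla^2Q\|_{\rm op})/m$.
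\end{remark}

\subsection{The optimization error}

\begin{lemma}\label{lem:rec}
The sequences~\eqref{eq:rec} satisfy $e_k^2=1+qa_k^2$ and $(1-q)a_{k+1}^2-a_k^2=2e_ka_{k+1}$, and~\eqref{eq:rho} holds.
\end{lemma}

\begin{proof}
Given the first identity at index $k$, the second follows by expanding $((1-q)a_{k+1}-e_k)^2=1+a_k^2$. It yields $e_{k+1}^2=e_k^2+q(a_{k+1}^2-a_k^2)$, which completes the induction. Next, $\sqrt q\,a_{k+1}\leqslant e_{k+1}$ gives $(1-\sqrt q)e_{k+1}\leqslant e_k$, hence the lower bound in~\eqref{eq:rho}. Finally, $a_{k+1}\geqslant(e_k+a_k)/(1-q)$ gives
\[
e_{k+1}+\sqrt q\,a_{k+1}\geqslant\frac{e_k+\sqrt q\,a_k}{1-\sqrt q},
\]
so that $2e_T\geqslant e_T+\sqrt q\,a_T\geqslant(1-\sqrt q)^{-T}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:opt}]
Let $F(z)=\sum_rf(z_r)/M$ and $G=Q_w/M$. The algorithm commutes with translations and uses only the sums $\nabla F(y_k)+\nabla G(z_{k+1})$. We may thus translate, and move a linear term between $F$ and $G$, so that $\phi=0$ and both functions vanish at $0$ together with their gradients. Then $G$ is a positive semidefinite quadratic form.

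The function $V=F-\frac q2\|\cdot\|^2$ is convex and $(1-q)$-smooth. Put
\[
v_k=\nabla V(y_k),\quad s_k=\nabla G(z_k),\quad u_k=(1-q)y_k-v_k,\quad \psi_k=(1-q)V(y_k)-\tfrac12\|v_k\|^2 .
\]
Apply the standard inequality
\[
V(y')\geqslant V(y)+\ip{\nabla V(y)}{y'-y}+\frac{\|\nabla V(y')-\nabla V(y)\|^2}{2(1-q)}
\]
to $(y,y')=(0,y_k)$, $(y_k,0)$ and $(y_k,y_{k-1})$. This gives
\begin{equation}\label{eq:interp}
0\leqslant\psi_k\leqslant\ip{v_k}{u_k},\qquad\psi_k-\psi_{k-1}\leqslant\ip{v_k}{u_k-u_{k-1}} .
\end{equation}
Terms with index $-1$ will always be multiplied by $a_0=0$.

Drop the index $k$ from $a,e,z,s,v$, and use a prime for the index $k+1$. The updates read $ez-a'v=e'z'+a's'$ and $x_{k+1}=u_k-s'$. By the definition of $y_k$ and Lemma~\ref{lem:rec},
\[
a'^2u_k-a^2u_{k-1}=2ea'z-a'^2v-a^2s .
\]
Since $a'\geqslant a$, we infer from~\eqref{eq:interp} that
\[
a'^2\psi_k-a^2\psi_{k-1}\leqslant\ip{v}{2ea'z-a'^2v-a^2s}=e^2\|z\|^2-\|e'z'+a's'\|^2-a^2\ip vs .
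\]
We have $\ip zs=2G(z)$, $\ip{z'}{s'}=2G(z')$ and $\ip{z'}s\leqslant G(z)+G(z')$. Using also $e'-2e\leqslant qa'$, we get
\[
-a^2\ip vs=\frac{a^2}{a'}\ip{e'z'-ez}s+a^2\ip{s'}s\leqslant a'e'G(z')+qa^2G(z)+\frac{a^2}2\|s\|^2+\frac{a'^2}2\|s'\|^2 .
\]
Moreover, $\|e'z'+a's'\|^2=e'^2\|z'\|^2+4a'e'G(z')+a'^2\|s'\|^2$ and $3e'\geqslant qa'$. It follows that
\[
e_k^2\|z_k\|^2+a_k^2\big(\psi_{k-1}+qG(z_k)+\tfrac12\|s_k\|^2\big)
\]
is nonincreasing in $k$. Its value at $k=0$ is $\|z_0\|^2$, and all its terms are nonnegative.
\end{proof}

\subsection{The equation on the plane}

By scaling and translation, we assume in the rest of this section that $m=1$, $M=\kappa$ and $\theta^*=0$.

Let $\Ltwo$ be the space of square-integrable functionals of the white noise $W$, with inner product $\ip\cdot\cdot_\Ltwo$. Shifting the noise defines a strongly continuous unitary group $(\sT_x)_{x\in\RR^2}$ on $\Ltwo$, with $\sT_xW(g)=W(g(\cdot-x))$. By the spectral theorem, functions of the frequency $k\in\RR^2$ define operators on $\Ltwo$. In particular, $\sT_x$ has symbol $e^{{\rm i}k\cdot x}$ and $-\Delta$ has symbol $|k|^2$.

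For $c>0$, let $G_c\geqslant0$ be the Green function of $c-\Delta$ on $\RR^2$. It is square integrable and has integral $1/c$. Put
\[
K_c=(c-\Delta)^{-1}=\int G_c(x)\sT_x\,\rmd x,\qquad\Xi_c=\sqrt{4\pi}\,W(G_c)\sim\mathcal N(0,\bfI_p/c).
\]
We interpret~\eqref{eq:PS} as $\phi(x)=\sT_x\Phi$, where
\begin{equation}\label{eq:fixed}
\Phi=\Xi_c+K_c\big(c\Phi-\nabla f(\Phi)\big).
\end{equation}
By the resolvent identity, this equation does not depend on $c$. For $c=\kappa$ its right-hand side is a contraction of $\Ltwo$ with factor $1-q$, so it has a unique solution.

\begin{lemma}[Parisi--Sourlas identity]\label{lem:PS}
The random vector $\Phi$ has distribution $\mu$.
\end{lemma}

\begin{proof}
Mollifying $f$ changes $\nabla f$ uniformly little, and therefore changes $\Phi$ and $\mu$ arbitrarily little. We may thus assume that $f$ is smooth. Let $H(x)=\nabla^2f(\phi(x))$, and let $L=-\Delta+H$ be the corresponding random self-adjoint operator on $L^2(\RR^2;\RR^p)$. Its inverse maps $L^2$ into the Sobolev space $\mathsf H^2$, hence into bounded continuous functions, with deterministic bounds.

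\emph{Step 1: the Malliavin derivative.} Let $D$ be the Malliavin derivative and $\mathbb D^{1,2}$ its domain. By the chain rule, the fixed-point iterates $\Phi_j$ for $c=\kappa$ satisfy $\|D\Phi_{j+1}\|_\Ltwo\leqslant\|D\Xi_\kappa\|_\Ltwo+(1-q)\|D\Phi_j\|_\Ltwo$. An $\Ltwo$-limit of a sequence bounded in $\mathbb D^{1,2}$ lies in $\mathbb D^{1,2}$ \cite[Lemma~1.2.3]{Nua06}, so $\Phi\in\mathbb D^{1,2}$.

For $g\in L^2(\RR^2;\RR^p)$, differentiating~\eqref{eq:fixed} shows that $u(x)=\ip{D\phi(x)}g$ solves $u=G_\kappa*(\sqrt{4\pi}\,g+(\kappa-H)u)$. This equation is a contraction for the norm $\sup_x\|u(x)\|_\Ltwo$, and $\sqrt{4\pi}\,L^{-1}g$ is a solution. Hence
\begin{equation}\label{eq:D}
\ip{D\phi(x)}g=\sqrt{4\pi}\,(L^{-1}g)(x).
\end{equation}
By continuity, for each $x$ this holds almost surely for all $g$ simultaneously.

\emph{Step 2: two identities.} If $A,B\in\mathbb D^{1,2}$ and the spatial derivative $\partial_iDB$ is square integrable, then
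\begin{equation}\label{eq:shift}
\partial_{x_i}\E[A\,\sT_xB]\big|_{x=0}=-\E\ip{DA}{\partial_iDB}.
\end{equation}
Indeed, let $A_j,B_j$ be the symmetric kernels of the Wiener chaos expansions. Both sides equal $-\sum_jj\cdot j!\,\ip{A_j}{\partial_iB_j}$, where $\partial_i$ acts on the first argument. Termwise differentiation is justified by the Cauchy--Schwarz inequality.

Next, if $v\in\mathsf H^2$ and $Lv$ has compact support, then
\begin{equation}\label{eq:comm}
2(L^{-1}\partial_iv)(0)=\big(L^{-1}(x_iLv)\big)(0).
\end{equation}
To see this, fix a smooth nonincreasing $\chi$, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$, and let $\zeta(x)=x_i\chi(|x|/t)$. Apply $L^{-1}$ to $L(\zeta v)=\zeta Lv-2\nabla\zeta\cdot\nabla v-(\Delta\zeta)v$, evaluate at $0$, and let $t\to\infty$.

\emph{Step 3: integration by parts.} Put
\[
\chi_\epsilon(x)=\chi(\epsilon|x|)-\chi(|x|/\epsilon),\qquad b(x)=\frac{x\,\chi_\epsilon(x)}{2\pi|x|^2},\qquad\varrho_t(x)=-\frac{\chi'(|x|/t)}{2\pi t|x|}.
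\]
Each $\varrho_t$ is a probability density, and $\operatorname{div}b=\varrho_\epsilon-\varrho_{1/\epsilon}$. Fix $\varphi\in C_c^\infty(\RR^p)$ and $\mathbf e\in\RR^p$, and set
\[
A=\varphi(\Phi),\qquad B_i=\int b_i(x)\,\mathbf e^\top\nabla f(\phi(x))\,\rmd x .
\]
By~\eqref{eq:D} and the symmetry of $L$, we have $DB_i=\sqrt{4\pi}\,v_i$ with $v_i=L^{-1}(b_iH\mathbf e)$. We now use~\eqref{eq:shift}, \eqref{eq:D}, \eqref{eq:comm} and $\sum_ix_ib_i=\chi_\epsilon/(2\pi)$ to obtain
\begin{align}
\E\Big[A\int(\varrho_\epsilon-\varrho_{1/\epsilon})\,\mathbf e^\top\nabla f(\phi)\Big]
&=4\pi\sum_{i=1}^2\E\big[\nabla\varphi(\Phi)^\top(L^{-1}\partial_iv_i)(0)\big]\nonumber\\
&=\E\big[\nabla\varphi(\Phi)^\top\big(L^{-1}(\chi_\epsilon H\mathbf e)\big)(0)\big].\label{eq:ward}
\end{align}

Let $\epsilon\to0$. The function $\chi_\epsilon H\mathbf e-L(\chi(\epsilon|\cdot|)\mathbf e)$ has $L^2$-norm $O(\epsilon)$, so the right-hand side of~\eqref{eq:ward} tends to $\E[\nabla\varphi(\Phi)^\top\mathbf e]$. On the left, $\int\varrho_\epsilon\nabla f(\phi)\to\nabla f(\Phi)$ by strong continuity. Testing the equation against $\varrho_t$ gives
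\[
\int\varrho_t\nabla f(\phi)=\sqrt{4\pi}\,W(\varrho_t)+\int(\Delta\varrho_t)\phi,
\]
whose $\Ltwo$-norm is $O(1/t)$ as $t\to\infty$. We conclude that $\E[\varphi(\Phi)\nabla f(\Phi)]=\E[\nabla\varphi(\Phi)]$ for all $\varphi$. The law $\nu$ of $\Phi$ thus satisfies $\nabla(e^f\nu)=0$ in the sense of distributions, and $\nu=\mu$.
\end{proof}

\subsection{The discretization error}

\begin{proof}[Proof of Proposition~\ref{prop:lattice}]
The condition on $R$ implies $R\geqslant64$, $n\geqslant\sqrt R/4$ and $\kappa h^2\leqslant1$. Put $\ell=\log(e/h)\leqslant C\log R$. We take $Y=\Phi$.

\emph{Step 1: increments of the field.} Let $c=h^{-2}$, $\Psi=\Phi-\Xi_c$ and $\mathcal E=\ip\Psi{-\Delta\Psi}_\Ltwo$. By~\eqref{eq:fixed}, $-\Delta\Psi+\nabla f(\Phi)=c\,\Xi_c$. Lemma~\ref{lem:PS} gives $\|\Psi\|_\Ltwo^2\leqslant4p$ and
\[
\ip{\nabla f(\Phi)}\Psi_\Ltwo\geqslant-\|\nabla f(\Phi)\|_\Ltwo\|\Xi_c\|_\Ltwo\geqslant-p .
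\]
Consequently $\mathcal E\leqslant p+\|cK_1^{1/2}\Xi_c\|_\Ltwo(\mathcal E+4p)^{1/2}$, where
\[
\|cK_1^{1/2}\Xi_c\|_\Ltwo^2=p\int_0^\infty\frac{c^2\,\rmd t}{(c+t)^2(1+t)}\leqslant Cp\ell .
\]
Thus $\mathcal E\leqslant Cp\ell$, and for $|x|\leqslant2h$,
\begin{equation}\label{eq:incr}
\|\sT_x\Phi-\Phi\|_\Ltwo\leqslant2\|\Xi_c\|_\Ltwo+|x|\sqrt{\mathcal E}\leqslant Ch\sqrt{p\ell}.
\end{equation}

\emph{Step 2: the infinite lattice.} Let $\square=[-h/2,h/2]^2$ and $\bar w=\sqrt{4\pi}\,h^{-2}W(\mathbf 1_\square)$. The vectors $w_r=\sT_{hr}\bar w$, $r\in\mathbb Z^2$, are independent $\mathcal N(0,4\pi h^{-2}\bfI_p)$. Let $\Delta_h$ act on $\Ltwo$ through the shifts $\sT_{hr}$, and let $S$ be the average of $\sT_x$ over $x\in\square$. The symbols of $-\Delta_h$ and $S$ are
\[
\omega(k)=\frac4{h^2}\sum_{i=1}^2\sin^2\frac{hk_i}2,\qquad\sigma(k)=\prod_{i=1}^2\frac{\sin(hk_i/2)}{hk_i/2}.
\]
On $\mathcal Z=[-\pi/h,\pi/h]^2$ we have
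\[
4|k|^2/\pi^2\leqslant\omega\leqslant|k|^2,\qquad|k|^2-\omega\leqslant h^2|k|^4,\qquad0\leqslant1-\sigma\leqslant1-\sigma^2\leqslant h^2|k|^2 .
\]
Hence $|\sigma^j/(1+\omega)-1/(1+|k|^2)|\leqslant Ch^2$ on $\mathcal Z$, for $j=1,2$. Outside $\mathcal Z$, we use the periodicity of $\omega$ and the identity $\sum_{j\in\mathbb Z^2}\sigma(k+2\pi j/h)^2=1$. They give
\[
\sup_{\mathcal Z^c}\frac{\sigma^2}{1+\omega}\leqslant\sup_{\mathcal Z}\frac{1-\sigma^2}{1+\omega}\leqslant Ch^2,\qquad
\int_{\mathcal Z^c}\frac{\sigma^2}{(1+\omega)^2}=\int_{\mathcal Z}\frac{1-\sigma^2}{(1+\omega)^2}\leqslant Ch^2\ell .
\]
On $\mathcal Z^c$, the supremum of $(1+|k|^2)^{-1}$ and the integral of its square are at most $Ch^2$. With $K^h=(1-\Delta_h)^{-1}$, the spectral theorem and Plancherel's identity therefore give
\begin{equation}\label{eq:symb}
\|K^hS^2-K_1\|_{\rm op}\leqslant Ch^2,\qquad\|K^h\bar w-\Xi_1\|_\Ltwo\leqslant Ch\sqrt{p\ell}.
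\end{equation}

Let $V=f-\frac12|\cdot|^2$ and $g=\nabla V(\Phi)$, so that $\Phi=\Xi_1-K_1g$ and $\|g\|_\Ltwo\leqslant2\sqrt{\kappa p}$. By~\eqref{eq:symb}, the vector $U=K^h(\bar w-S^2g)$ satisfies $\|U-\Phi\|_\Ltwo\leqslant Ch\sqrt{p\ell}$.

Let $\Phi^h\in\Ltwo$ solve $-\Delta_h\Phi^h+\nabla f(\Phi^h)=\bar w$. It exists by the same contraction argument as $\Phi$, and
\[
(1-\Delta_h)(\Phi^h-U)=S^2g-\nabla V(\Phi^h).
\]
Cocoercivity of $\nabla V$ gives $\ip{\nabla V(y)-\nabla V(z)}{z-u}\leqslant\frac\kappa4|y-u|^2$ for all $y,z,u\in\RR^p$. Also, $S^2g$ is an average of the vectors $\nabla V(\sT_x\Phi)$ with $|x|\leqslant2h$. Taking the inner product of the last display with $\Phi^h-U$, we find
\[
\|\Phi^h-U\|_\Ltwo^2\leqslant\frac\kappa4\sup_{|x|\leqslant2h}\|\sT_x\Phi-U\|_\Ltwo^2 .
\]
Together with~\eqref{eq:incr}, this yields
\begin{equation}\label{eq:inf}
\|\Phi^h-\Phi\|_\Ltwo\leqslant Ch\sqrt{\kappa p\ell}.
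\end{equation}

\emph{Step 3: the finite grid.} Build the lattice field from $(w_r)_{r\in\TT}$ and put $d_r=\|\phi_r-\sT_{hr}\Phi^h\|_\Ltwo$. At the nodes with $\max_i|r_i|<n$, the two fields solve the same equation. Subtract the equations, take the inner product with $\phi_r-\sT_{hr}\Phi^h$, and use strong convexity and the Cauchy--Schwarz inequality. This gives $(1-\Delta_h)d\leqslant0$ at these nodes.

The function $r\mapsto\sum_i\cosh(hr_i/2)/\cosh(hn/2)$ satisfies the reverse inequality, because $h\leqslant1$, and is at least $1$ on the boundary. The maximum principle and the stationarity of both fields give
\[
d_0\leqslant\frac{2\max_rd_r}{\cosh(hn/2)}\leqslant\frac{2(d_0+2\|\Phi^h\|_\Ltwo)}{\cosh(hn/2)} .
\]
Since $\cosh(hn/2)\geqslant\sqrt R/2\geqslant4$, we obtain $d_0\leqslant16R^{-1/2}\|\Phi^h\|_\Ltwo$. The claim follows from~\eqref{eq:inf}, $\|\Phi\|_\Ltwo\leqslant\sqrt p$ and $h\leqslant4R^{-1/2}\log R$.
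\end{proof}

\section{Proof of the lower bound}

We rescale so that $M=1$ and $m=q$. Constants may now depend on $(\kappa,\kappa',\eta)$, and the constant in~\eqref{eq:cond} is chosen last. That condition makes $p$ large and, by~\eqref{eq:rho}, ensures that $T\leqslant p/2$. We may assume $\eta<1/4$. It suffices to prove the theorem with $1-\eta$ replaced by any factor that tends to $1$ as $\eta\to0$.

\textbf{Proof overview.} The potential is built from a maximum of $T+1$ affine functions that involve hidden orthonormal directions. Each round reveals at most one direction. The last affine function is nevertheless the active one on most of the mass of $\mu$, so a typical sample has a large coordinate in a direction that the algorithm has not seen.

\subsection{The hard potential}

Put $q'=1/\kappa'$ and $\tau=1/(1-q)$. Define $\sigma>0$ by $(1+\sigma)(1+2\sigma)q=q'$, and let $\gamma=\sigma q/\tau$. Set $D=(1-\eta)A$ in case (i) and $D=c_*\sqrt p$ in case (ii), where $c_*$ is a small constant fixed in Lemma~\ref{lem:mass}.

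In this section, $(a_k,e_k)$ are the sequences~\eqref{eq:rec} for the parameter $q'$. Let $t_k=e_{k+1}/a_{k+1}$ for $k<T$, and $t_T=q'$. Lemma~\ref{lem:rec} gives $a_k^2=(1+q')a_{k+1}^2-2a_{k+1}e_{k+1}$ and $1=e_{k+1}^2-q'a_{k+1}^2$. These imply, for $k<T$,
\begin{equation}\label{eq:t}
a_{k+1}^2(t_k-q')(1-t_k)=1+a_k^2t_k,\qquad\sqrt{q'}<t_k<1 .
\end{equation}
Define positive numbers $c_T,\dots,c_0$ by
\[
c_T=\rho_T(\kappa')D,\qquad(t_k-q')(1-t_k)c_k^2=t_{k+1}c_{k+1}^2 .
\]
By~\eqref{eq:t} and induction, $\sum_{j<k}c_j^2=a_k^2t_kc_k^2$. Hence $\sum_{j\leqslant T}c_j^2=e_T^2c_T^2=D^2$. Since $t_kc_k^2$ is nonincreasing, we also have $c_k\geqslant\sqrt{q'}\,c_j$ for $j\geqslant k$.

Let $\mathbf e_0,\dots,\mathbf e_T$ be orthonormal vectors. Write $u_j=\ip u{\mathbf e_j}$ and $\theta^\circ=\sum_jc_j\mathbf e_j$. With $b_k=t_kc_k/(1+2\sigma)$ and $d_k=(t_k-q')c_k/(1+2\sigma)$, define affine functions by
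\[
\ell_0(u)=-b_0u_0,\qquad\ell_{k+1}(u)-\ell_k(u)=d_k\big(u_k-\tau(1+\sigma)b_k\big)-b_{k+1}u_{k+1}.
\]
Then $\nabla\ell_k=-(1+\sigma)q\sum_{j<k}c_j\mathbf e_j-b_k\mathbf e_k$. In particular,
\[
|\nabla\ell_k|\leqslant D,\qquad\ell_k(0)\leqslant0,\qquad\nabla\ell_T=-(1+\sigma)q\,\theta^\circ .
\]
At $u=\tau\theta^\circ$, the increment $\ell_{k+1}-\ell_k$ equals $\tau\sigma b_kd_k$.

For $k<T$, the product $b_kd_k$ is at least a constant times $c_k^2$, while $d_k+b_{k+1}$ and $c_T$ are at most a constant times $c_k$. We can therefore choose $\zeta$, equal to a small constant times $c_T$, such that $\zeta\leqslant\eta c_T$ and $\zeta(d_k+b_{k+1})\leqslant\tau\sigma b_kd_k$ for all $k<T$. It follows that
\begin{align}
u_k\leqslant\tau b_k+\zeta\ \text{ and }\ u_{k+1}\geqslant-\zeta\quad&\Longrightarrow\quad\ell_{k+1}(u)\leqslant\ell_k(u),\label{eq:hide}\\
\max_{j\leqslant T}|u_j-\tau c_j|\leqslant\zeta\quad&\Longrightarrow\quad\ell_0(u)\leqslant\dots\leqslant\ell_T(u).\label{eq:dom}
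\end{align}

Let $B_0=-\infty$ in case (i) and $B_0=D^2$ in case (ii), and let $B_1=\gamma(\tau D+3\sqrt{p/q})^2+2\tau D^2$. For $k\leqslant T$, put
\begin{align*}
\psi_k(u)&=\max\Big\{B_0,\ \gamma|u|^2-B_1,\ \frac\gamma2|u|^2+\max_{j\leqslant k}\ell_j(u)\Big\},\\
V_k(y)&=\min_u\Big\{\psi_k(u)+\frac{|y-u|^2}{2\tau}\Big\},\qquad f_k=\frac q2|\cdot|^2+V_k*\varrho,
\end{align*}
where $\varrho$ is a smooth radial probability density supported in the unit ball. The Moreau envelope $V_k$ is convex and $(1-q)$-smooth, so $f=f_T$ satisfies Assumption~\ref{asm}. In case (ii), $\psi_T$ and $V_T$ equal their minimum value $B_0$ on the unit ball, so $\theta^*=0$.

Finally, let $\epsilon=4\sqrt{\log(Rp)/p}$. In both cases $D\geqslant c_*\sqrt p$. Hence, by~\eqref{eq:cond}, we may assume that $\epsilon\leqslant\eta$ and that
\begin{equation}\label{eq:zeta}
\zeta\geqslant C'\epsilon\,(D+\sqrt p)\geqslant4C'\sqrt{\log p}
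\end{equation}
for a constant $C'$ as large as we wish.

\subsection{Auxiliary lemmas}

\begin{lemma}\label{lem:hide}
If $|y_j|\leqslant\epsilon|y|$ for $k\leqslant j\leqslant T$, then $f(y)=f_k(y)$ and $\nabla f(y)=\nabla f_k(y)$.
\end{lemma}

\begin{proof}
Let $|y'-y|\leqslant1$, so that $|y'_j|\leqslant\epsilon|y'|+2$ for $j\geqslant k$. Let $u$ be the minimizer that defines $V_k(y')$. We show that $\psi_T(u)=\psi_k(u)$.

There is a radius $r=O(D+\sqrt p)$ beyond which $\gamma|u|^2-B_1\geqslant\frac\gamma2|u|^2+D|u|$. The claim is clear if $|u|\geqslant r$, so assume $|u|<r$. The optimality condition for $u$ reads
\[
\varsigma u=y'-\tau\sum_{j\leqslant k}\alpha_j\nabla\ell_j,\qquad\text{with }\varsigma\geqslant1,\ \alpha_j\geqslant0,\ \sum_j\alpha_j\leqslant1 .
\]
Thus $|y'|/\varsigma\leqslant r+\tau D$, and~\eqref{eq:zeta} gives $|y'_j|/\varsigma\leqslant\zeta$ for $j\geqslant k$. The formula for $\nabla\ell_j$ then shows that $u_k\leqslant\tau b_k+\zeta$ and $|u_j|\leqslant\zeta$ for $j>k$. By~\eqref{eq:hide}, $\ell_k(u)\geqslant\dots\geqslant\ell_T(u)$, which proves the claim.

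Since $\psi_T\geqslant\psi_k$, we get $V_T(y')=V_k(y')$, and hence $f(y)=f_k(y)$. The gradients agree because $f-f_k$ is nonnegative and vanishes at $y$.
\end{proof}

\begin{lemma}\label{lem:mass}
Let $\mathcal G$ be the set of $y$ such that $\max_{j\leqslant T}|y_j-c_j|\leqslant\zeta/2$ and $\sqrt p/2\leqslant|y-\theta^\circ|\leqslant2\sqrt{p/q}$. Then $\mu(\mathcal G)\geqslant1-\eta$ and $\wass_2^2(\delta_0,\mu)\leqslant(D^2+p/q)/(1-\eta)$.
\end{lemma}

\begin{proof}
Define $f^\circ\leqslant f$ in the same way as $f$, with $\psi_T$ replaced by $\psi^\circ=\frac\gamma2|\cdot|^2+\ell_T$. The minimizer in the Moreau envelope of $\psi^\circ$ at $y$ is
\[
u(y)=\tau\theta^\circ+\frac{y-\theta^\circ}{1+\sigma q}.
\]
A direct computation shows that $\mu^\circ\propto e^{-f^\circ}$ is Gaussian, with mean $\theta^\circ$ and covariance $\frac{1+\sigma q}{(1+\sigma)q}\bfI_p$. The scalar factor lies in $[1,1/q]$. By~\eqref{eq:zeta} and Gaussian tail bounds, $\mu^\circ(\mathcal G)\geqslant1-\eta$.

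Let $y$ be within distance $1$ of $\mathcal G$, and let $u=u(y)$. Then~\eqref{eq:dom} applies and gives $\max_j\ell_j(u)=\ell_T(u)\geqslant\ell_0(u)\geqslant-2\tau D^2$. Moreover,
\[
\sqrt p/5-\tau D\leqslant|u|\leqslant\tau D+3\sqrt{p/q}.
\]
The upper bound gives $\psi^\circ(u)\geqslant\gamma|u|^2-B_1$. In case (ii), the lower bound gives $\psi^\circ(u)\geqslant B_0$ if $c_*$ is small enough in terms of $\gamma$ and $\tau$. Hence $\psi_T(u)=\psi^\circ(u)$, and so $f=f^\circ$ on $\mathcal G$.

Since $f\geqslant f^\circ$ everywhere, we conclude that $\mu(\mathcal G)\geqslant\mu^\circ(\mathcal G)$ and $\mu\leqslant\mu^\circ/(1-\eta)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

Draw the orthonormal family uniformly at random. Consider the auxiliary run in which round $k=0,\dots,T-1$ is answered using $f_k$. The function $f_k$ depends only on $\mathbf e_0,\dots,\mathbf e_k$. The queries of round $k$ therefore depend only on the random seed and on $\mathbf e_0,\dots,\mathbf e_{k-1}$. The same is true of the output, which we regard as a query of round $T$.

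Given these variables, each $\mathbf e_j$ with $j\geqslant k$ is uniform on the unit sphere of a subspace of dimension at least $p/2$. A query $y$ of round $k$ thus satisfies $|y_j|>\epsilon|y|$ with probability at most $2e^{-p\epsilon^2/4}=2(Rp)^{-4}$. By a union bound, with probability at least $1-\eta$ this happens for no query and no $j$. On that event, Lemma~\ref{lem:hide} shows that the auxiliary run coincides with the run on $f$.

Consequently, there is a fixed orthonormal family for which $\nu(\mathcal B)\geqslant1-\eta$, where $\mathcal B=\{x:|x_T|\leqslant\epsilon|x|\}$. For $x\in\mathcal B$ and $y\in\mathcal G$, \eqref{eq:zeta} gives
\[
|x-y|\geqslant c_T-\zeta/2-\epsilon|y|-\epsilon|x-y|\geqslant c_T-\zeta-\epsilon|x-y| ,
\]
so that $|x-y|\geqslant(1-2\eta)c_T$. Every coupling of $\nu$ and $\mu$ gives mass at least $1-2\eta$ to $\mathcal B\times\mathcal G$. Therefore
\[
\TV(\nu,\mu)\geqslant1-2\eta,\qquad\wass_2(\nu,\mu)\geqslant(1-2\eta)^{3/2}\rho_T(\kappa')D .
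\]
In case (i), Lemma~\ref{lem:mass} also gives $\wass_2(\delta_0,\mu)\leqslant A$ when $A\geqslant C\sqrt{p/q}$. \qed

\section{Proof of the upper bound with additional processors}

We assume $m=1$ and $\theta^*=0$. Constants may depend on $(\kappa,\alpha)$. A quantity is \emph{polynomial} if it is at most $p^{O(1)}$. It is \emph{negligible} if it can be made smaller than any prescribed power of $1/p$, by increasing the degree of the polynomial factors in $R$ and the constant in $O(\sqrt{\log p})$.

Put $\eta=e^{-\sqrt{\log p}}$ and $\varsigma=\sqrt{\eta s/3}$. Let $e^{-U}$ be the density of $\mu*\mathcal N(0,\eta\bfI_p)$, and let
\[
\mu_y(x)\propto\exp\big\{-f(x)-|x-y|^2/(2\eta)\big\}.
\]
For $X\sim\mu_y$, we have $\nabla U(y)=(y-\E X)/\eta$ and $\nabla^2U(y)=\bfI_p/\eta-\operatorname{Cov}(X)/\eta^2$. The Brascamp--Lieb and Cram\'er--Rao inequalities give
\[
(\kappa+1/\eta)^{-1}\bfI_p\preccurlyeq\operatorname{Cov}(X)\preccurlyeq(1+1/\eta)^{-1}\bfI_p,
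\]
whence $\frac12\bfI_p\preccurlyeq\nabla^2U\preccurlyeq\kappa\bfI_p$. The mode of $\mu_y$ has norm at most $|y|$, so $\E|X|^2\leqslant2|y|^2+2\eta p$.

\textbf{Proof overview.} We first locate the lattice field of $U$ to within $\varsigma/3$ at every node. This is the only slow step. We then draw many samples from $\mu_y$ at the approximate locations. Reweighting them evaluates $\nabla U$ on balls of radius $\varsigma$, so the field can be computed accurately with no further call to the oracle.

\subsection{An auxiliary lemma}

If a potential $g$ has Hessian between $m'\bfI_p$ and $M'\bfI_p$, its lattice field is the fixed point of
\begin{equation}\label{eq:picard}
z\longmapsto(M'-\Delta_h)^{-1}\big(w+M'z-(\nabla g(z_r))_r\big).
\end{equation}
The matrix $(M'-\Delta_h)^{-1}$ has nonnegative entries and row sums $1/M'$. Hence~\eqref{eq:picard} contracts $\|\cdot\|_\infty$ by the factor $1-m'/M'$.

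\begin{lemma}\label{lem:local}
Let $|y|$ be polynomial and let $J\leqslant p^{O(1)}e^{s/3}$. In $O(\sqrt{\log p})$ rounds of $p^{O(1)}J^3$ evaluations, one can generate $X_1,\dots,X_J$ that can be coupled with independent $Y_1,\dots,Y_J\sim\mu_y$ so that $\max_j|X_j-Y_j|$ is negligible, outside an event of negligible probability.
\end{lemma}

\begin{proof}
Take $J$ independent lattice fields of the potential of $\mu_y$, each built with $R=(Jp^K)^2$ for a large constant $K$. By Proposition~\ref{prop:lattice}, Markov's inequality and a union bound, their entries at the node $0$ have the required property.

Approximate each field by iterating~\eqref{eq:picard} from $z=0$. The contraction factor is at most $\kappa\eta$. The entries of the first iterate are Gaussian, with mean of norm at most $|y|$. Their covariance is a bounded multiple of $\bfI_p$, by Proposition~\ref{prop:lattice} for a quadratic potential. There are $e^{O(p)}$ such entries in all, so with probability at least $1-e^{-p}$ they all have norm at most $|y|+p$. After $k$ iterations the error is then at most $2(\kappa\eta)^k(|y|+p)$, which is negligible for $k=O(\sqrt{\log p})$.
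\end{proof}

\subsection{Proof of Theorem~\ref{thm:wide}}

Let $\phi$ be the lattice field of $U$ on a grid with a polynomial number $N$ of nodes. By Proposition~\ref{prop:lattice}, the $\wass_2$-distance between the law of $\phi_0$ and $e^{-U}$ is negligible. By~\eqref{eq:grid}, $h^{-1}\leqslant\sqrt N$ and $h\sqrt N=O(\log p)$.

The map $w\mapsto\phi$ is $2$-Lipschitz by strong convexity, and $\E\|\phi\|^2=O(Np)$. Gaussian concentration thus gives $\|\phi\|=O(\sqrt{Np})$ with probability at least $1-e^{-p}$. The algorithm draws $w$, and we condition on a realization with this property.

\emph{Step 1: locating the field.} Let $L$ be a large polynomial. Consider the density of $x=(x_{rj})_{r\in\TT,\,j\leqslant L}$ and $y=(y_r)_{r\in\TT}$ proportional to
\[
\exp\Big\{-\sum_{r,j}\Big(f(x_{rj})+\frac{|x_{rj}-y_r|^2}{2\eta}\Big)-LQ_w(y)\Big\}.
\]
It has the following properties.
\begin{itemize}
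\item The marginal of $y$ is proportional to $\exp\{-L(\sum_rU(y_r)+Q_w(y))\}$. It is $L/2$-strongly log-concave with mode $\phi$, so $\E\|y-\phi\|^2\leqslant2Np/L$ is negligible.
\item Given $y$, each $x_{rj}$ has law $\mu_{y_r}$. Hence $\E\|x\|^2=O(LNp)$.
\item Given $x$, the array $y$ is Gaussian with mean $P(\bar x+\eta w)$, where $P=(1-\eta\Delta_h)^{-1}$ and $\bar x_r=L^{-1}\sum_jx_{rj}$.
\item The marginal of $x$ is proportional to $\exp\{-\sum_{r,j}f(x_{rj})-Q(x)\}$, where $Q$ is a known convex quadratic with Hessian at most $1/\eta$.
\end{itemize}

Apply Remark~\ref{rem:quad} to the marginal of $x$, starting from $0$, with $T_1$ rounds and polynomially many processors. The distance between the means of two distributions is at most their $\wass_2$-distance. Let $\hat x$ be the average of polynomially many independent outputs, averaged also over $j$. By Chebyshev's inequality, outside an event of negligible probability,
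\[
\|\hat x-\E\bar x\|\leqslant O\big(\rho_{T_1}(\kappa)\sqrt{Np}\big)+\text{negligible}.
\]
Put $\hat\phi=P(\hat x+\eta w)$. The Fourier mode $j\in\TT$ is an eigenvector of $-\Delta_h$ with eigenvalue at least $16|j|^2/(Nh^2)$. The squared Euclidean norm of each row of $P$ is therefore at most
\[
\frac1N\sum_{j\in\mathbb Z^2}\Big(1+\frac{16\eta|j|^2}{Nh^2}\Big)^{-2}=O\Big(\frac{\log^2p}{\eta N}\Big).
\]
Hence $\|\hat\phi-\phi\|_\infty\leqslant O(\rho_{T_1}(\kappa)\sqrt{p/\eta}\,\log p)+\text{negligible}$. This is at most $\varsigma/3$ once $\rho_{T_1}(\kappa)\leqslant\eta^2\sqrt{s/p}$. By~\eqref{eq:rho}, it suffices to take
\[
T_1=\frac{\log(p/s)}{2\lambda_\kappa}+O(\sqrt{\log p}).
\]

\emph{Step 2: refining the field.} Let $|z-\hat\phi_r|\leqslant\varsigma$ and $Y\sim\mu_{\hat\phi_r}$. The likelihood ratio $\Lambda=\rmd\mu_z/\rmd\mu_{\hat\phi_r}$ is proportional to $\exp\{\ip{z-\hat\phi_r}{\cdot}/\eta\}$. The log-Laplace transform of $Y$ has Hessian at most $\eta\bfI_p$, so $\E\Lambda(Y)^2\leqslant e^{\varsigma^2/\eta}=e^{s/3}$. The measure $\Lambda^2\mu_{\hat\phi_r}$ is proportional to $\mu_{2z-\hat\phi_r}$, whence
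\[
\E\big[\Lambda(Y)^2(1+|Y|^2)\big]\leqslant p^{O(1)}e^{s/3}.
\]
By Chebyshev's inequality, self-normalized importance sampling with $J=p^{O(1)}e^{s/3}$ independent copies of $Y$ estimates the mean of $\mu_z$, and hence $\nabla U(z)$, with negligible error and negligible failure probability. The same is true with the samples of Lemma~\ref{lem:local}, since they change the points and the logarithms of the weights by negligible amounts.

Draw $O(\log p)$ independent batches of this kind at every node, all in parallel. This takes $O(\sqrt{\log p})$ rounds and $p^{O(1)}e^s$ processors. Then iterate~\eqref{eq:picard} for $g=U$, starting from $\hat\phi$ and using a fresh batch to estimate each gradient. No oracle call is made at this stage.

Each iteration multiplies the $\|\cdot\|_\infty$-distance to $\phi$ by at most $1-1/(2\kappa)$ and adds a negligible error. By induction, the iterates stay within $\varsigma/2$ of $\phi$, and so within $\varsigma$ of $\hat\phi$, where the estimates are valid. After $O(\log p)$ iterations, their distance to $\phi$ is negligible, outside an event of negligible probability.

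Let $\hat y$ be the final entry at the node $0$, projected onto the centered ball of radius $p$. Since $\hat y$ is bounded and $e^{-U}$ has Gaussian tails, the failure events contribute negligibly to the mean squared error. The law of $\hat y$ is therefore at negligible $\wass_2$-distance from $e^{-U}$.

\emph{Step 3: removing the smoothing.} The kernel $y\mapsto\mu_y$ maps $e^{-U}$ to $\mu$. It satisfies $\wass_2(\mu_y,\mu_{y'})\leqslant|y-y'|$, because the two potentials are $1/\eta$-strongly convex and their gradients differ by $(y-y')/\eta$. The potential of $\mu_{\hat y}$ has condition number at most $1+\kappa\eta$. By Theorem~\ref{thm:upper} and~\eqref{eq:rho}, pEMC samples it with negligible error in $O(\sqrt{\log p})$ rounds. We obtain a distribution $\nu'$ for which $\wass_2(\nu',\mu)$ is negligible.

Finally, let $\nu=\nu'*\mathcal N(0,t^2\bfI_p)$. Since $\E_\mu\nabla f=0$, the Kullback--Leibler divergence from $\mu$ of its translate by $v$ is at most $\kappa|v|^2/2$. Pinsker's inequality then gives
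\[
\TV(\nu,\mu)\leqslant\frac{\wass_2(\nu',\mu)}{2t}+\frac{t\sqrt{\kappa p}}2,\qquad\wass_2(\nu,\mu)\leqslant\wass_2(\nu',\mu)+t\sqrt p .
\]
Taking $t=p^{-\alpha-1}$ completes the proof. \qed

\end{document}
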